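# A Stable Functional Observer Within a Factor of Two of the Minimum Order

Claude

*Autonomous unpublished manuscript*

**Abstract**—For a linear time-invariant triple $(A,C,L)$, recent work determines the least order of a functional observer whose poles can all be assigned with one fixed augmentation. This paper treats the least order $\nu$ of a Luenberger-form functional observer that only has to be stable, which can be smaller by an unbounded factor. Whenever such an observer exists, the ranks of a sequence of matrix pencils give a lower bound on $\nu$ and an observer of order at most $\nu+\eta_{\max}-1\le 2\nu-r$. Here $r$ is the number of functionals independent of the output, and $\eta_{\max}$ is the largest functional observability index. The same bounds hold for every pole region that is symmetric about the real axis and meets it. For rational data, the stable observer is computed in deterministic polynomial time. Unless P = NP, its additive guarantee is the best possible in polynomial time for every fixed value of $\eta_{\max}$.

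## I. Introduction

A functional observer estimates selected combinations of the state with as little dynamics as possible. Let

$$\dot x=Ax+Bu,\qquad y=Cx,\qquad z=Lx, \tag{1}$$

with $x\in\mathbb R^n$, known input $u$, measurement $y\in\mathbb R^p$ and target $z\in\mathbb R^r$. We ask how many states a stable observer for $z$ needs, and how closely an efficient design can approach that number.

The question goes back to Luenberger [1]. It has been studied through canonical forms, dynamic covers, partial realization and decision methods [2]–[6]. Darouach [7] settled existence at order $r$ by an algebraic condition (A) and a spectral condition (S). Fernando [8] showed that the smallest augmentation of $L$ satisfying (A) has

$$q_0=\sum_{j=1}^r\eta_j$$

rows, where the $\eta_j$ are the functional observability indices. Theorem 5 and Remark 4 of [8] characterize existence at order $q_0$, with assignable or stable poles respectively, by a search over all such augmentations. The sequel [9] computes the least order $\nu_{\min}$ at which one fixed augmentation permits arbitrary pole assignment. For stability alone, it tests each candidate order by real quantifier elimination.

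For a functionally observable triple, the least stable order $\nu$ therefore satisfies $q_0\le\nu\le\nu_{\min}$. Either bound can be off by an unbounded factor. To our knowledge, no polynomial-time design with order within a constant factor of $\nu$ has been given.

For a pole region $\Omega$, this paper defines two integers $q_\Omega$ and $\delta_\Omega$ from pencil ranks. Whenever an observer with poles in $\Omega$ exists, its least order $\nu_\Omega$ satisfies

$$q_0\le q_\Omega\le\nu_\Omega\le q_\Omega+\delta_\Omega,\qquad \delta_\Omega\le\eta_{\max}-1 .$$

The contributions are as follows.

1. An observer of order $q_\Omega+\delta_\Omega\le2\nu_\Omega-r$ is constructed, without assuming functional observability. It has minimum order when $\delta_\Omega=0$. For rational data and the open left half-plane, the construction takes polynomial time.
2. For stable observers, both ends of the interval are attained by systems with identical rank data.
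3. For each fixed $\eta_{\max}\ge2$, it is NP-hard to distinguish $\nu=q_0$ from $\nu=q_0+\eta_{\max}-1$. Hence the stable version of the test in [8] is NP-hard, and $\eta_{\max}-1$ is exactly the additive error achievable in polynomial time unless P = NP.

Several tools come from earlier work. The chains used below are a state-space form of minimal polynomial bases [10]. Counting level by level with the least and greatest ranks of a pencil appears in [9] for arbitrary pole assignment, and Lemma 5 is a regional counterpart of [9, Lemma 3]. Static output feedback stabilization was proved NP-hard in [11]–[13]. We borrow the use of cubic stability inequalities and frequency separation from Löfberg [11]; cubic encodings of Boolean variables also appear in [13]. Our reduction must in addition withstand extra observer states, so it is proved in full.

A closing example has a stable observer of order four, while $q_0=3$ and $\nu_{\min}$ is arbitrarily large.

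## II. Preliminaries and Problem Formulation

Semicolons denote vertical stacking, and real subspaces are complexified when a complex $\lambda$ is involved. We assume $p,r\ge1$ and $\operatorname{rank}(C;L)=p+r$.

A *pole region* is a set $\Omega\subseteq\mathbb C$ that is closed under conjugation and contains a real point. An *$\Omega$-observer* of order $q$ is a real system

$$\dot w=Nw+Jy+TBu,\qquad \hat z=Pw+Ey,\qquad w\in\mathbb R^q, \tag{2}$$

such that

$$TA=NT+JC,\qquad L=PT+EC,\qquad \operatorname{eig}(N)\subseteq\Omega. \tag{3}$$

Its error is $\hat z-z=Pe^{Nt}(w(0)-Tx(0))$. Let $\nu_\Omega$ be the least such order. For the open left half-plane $\mathbb C_-$, write $\nu=\nu_{\mathbb C_-}$.

The indices of [8] are obtained as follows. For $d=0,1,\dots$, examine the rows of $CA^d$ and then those of $LA^d$, keeping each row that is independent of its predecessors. By [8, Lemma 1], there are integers $\eta_j\ge1$ such that $L_jA^d$ is kept exactly when $d<\eta_j$. Put $\eta_{\max}=\max_j\eta_j$.

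### A. Kernel form of the existence conditions

**Definition 1 (Admissible subspace).** A real subspace $\mathcal V\subseteq\ker(C;L)$ is *admissible* if

$$x\in\mathcal V,\quad CAx=0\ \Longrightarrow\ Ax\in\mathcal V, \tag{A}$$

and, for every $\lambda\in\mathbb C\setminus\Omega$,

$$Cx=0,\quad (A-\lambda I)x\in\mathcal V\ \Longrightarrow\ x\in\mathcal V. \tag{S}$$

For $\mathcal V=\ker(C;\mathcal L)$, these are the rank conditions of [7], [8] on the augmentation $\mathcal L=(L;R)$; see [9, Corollary 2]. The next lemma is the standard design argument of [7], [9].

**Lemma 1 (Order and dimension).** An $\Omega$-observer exists if and only if an admissible subspace exists. Each admissible $\mathcal V$ yields an $\Omega$-observer of order $n-p-\dim\mathcal V$, and $\nu_\Omega$ is the least of these numbers.

*Proof.* Given (3), let $\mathcal V=\ker(C;T)$. Then $\mathcal V\subseteq\ker L$ and $\dim\mathcal V\ge n-p-q$. On $\ker C$ we have $T(A-\lambda I)=(N-\lambda I)T$, which gives (A) and (S).

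Conversely, let $\mathcal V$ be admissible. Choose $\mathcal L=(L;R)$ so that $(C;\mathcal L)$ has full row rank and kernel $\mathcal V$. By (A), the equation

$$\mathcal LA=N\mathcal L+G_0C+G_1CA$$

has a solution, say with $N=N_0$. Choose $Z$ with $\ker Z=\mathcal L\ker(C;CA)$. Since $Z\mathcal L$ vanishes on $\ker(C;CA)$, every $N=N_0+KZ$ occurs in a solution.

Suppose $N_0\xi=\lambda\xi$ and $Z\xi=0$ with $\lambda\notin\Omega$. Then $\xi=\mathcal Lx$ with $Cx=CAx=0$, and $(A-\lambda I)x\in\mathcal V$. By (S), $\xi=0$. Thus the unobservable modes of $(N_0,Z)$ lie in $\Omega$, and $K$ can move the other modes to a real point of $\Omega$. Take $T=\mathcal L-G_1C$, $J=G_0+NG_1$, $P=(I_r\ \ 0)$ and $E=PG_1$. ∎

We also allow $\Omega=\varnothing$ in Definition 1 and put $\nu_\varnothing=\min_{\mathcal V}(n-p-\dim\mathcal V)$. This is the order $\nu_{\min}$ studied in [8], [9]. Lemma 2 and Sections III–IV cover this case too.

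### B. Removal of irrelevant states

Let $\mathcal N$ be the unobservable subspace of the pair $(A,(C;L))$.

**Lemma 2 (Reduction).** Passing to $\mathbb R^n/\mathcal N$ preserves the existence of admissible subspaces, the number $\nu_\Omega$ and the indices $\eta_j$. If $\mathcal N=0$, an admissible subspace exists if and only if

$$A-\lambda I\ \text{ is injective on }\ker C\ \text{ for all }\lambda\in\mathbb C\setminus\Omega. \tag{4}$$

*Proof.* All rows of $CA^d$ and $LA^d$ vanish on $\mathcal N$, so the indices are preserved. Admissible subspaces of the quotient correspond to admissible subspaces containing $\mathcal N$. It therefore suffices to show that $\mathcal V+\mathcal N$ is admissible whenever $\mathcal V$ is.

Condition (A) follows from $A\mathcal N\subseteq\mathcal N\subseteq\ker C$. For (S), let $\lambda\notin\Omega$. By (A), $\mathcal V\cap\mathcal N$ is $A$-invariant. By (S), $A-\lambda I$ is injective, hence surjective, on $\mathcal N/(\mathcal V\cap\mathcal N)$. So if $Cx=0$ and $(A-\lambda I)x\in\mathcal V+\mathcal N$, then $(A-\lambda I)(x-x')\in\mathcal V$ for some $x'\in\mathcal N$. Hence $x-x'\in\mathcal V$.

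If (4) holds, then $\mathcal V=0$ is admissible. Conversely, if $\mathcal V$ is admissible, (S) puts any eigenvector violating (4) in $\mathcal V\subseteq\ker L$, and hence in $\mathcal N$. ∎

From now on the reduction has been made, $n$ denotes the reduced dimension, and (4) holds. Functional observability implies (4) for every $\Omega$. The argument has three parts: a lower bound, a construction that nearly attains it, and a proof that the remaining gap is hard to narrow.

## III. A Spectral Lower Bound on the Observer Order

### A. Rank data

For $d\ge1$, let

$$\mathcal W_d=\bigcap_{j=0}^{d-1}\ker\big((C;L)A^j\big),\qquad g_d=\dim\mathcal W_d-\dim\mathcal W_{d+1},$$

and let $W_d$ be a basis matrix of $\mathcal W_d$. Note that $\mathcal W_n=0$. For a matrix $X$ with $n$ rows, put

$$\mathcal P_X(\lambda)=\begin{pmatrix}A-\lambda I&X\\ C&0\end{pmatrix}.$$

Define

$$\rho_d(\lambda)=\operatorname{rank}\mathcal P_{W_d}(\lambda)-n,\qquad \rho_d(\infty)=\operatorname{rank}(CA^dW_d).$$

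With $\Gamma=(\mathbb C\setminus\Omega)\cup\{\infty\}$, set

$$\mu_d=\min_{\lambda\in\Gamma}\rho_d(\lambda),\qquad \bar\rho_d=\max_{\lambda\in\mathbb C}\rho_d(\lambda),\qquad q_\Omega=n-p-\sum_{d\ge1}\mu_d. \tag{5}$$

Write $[x]_\lambda$ for the class of $x$ modulo $(A-\lambda I)\ker C$. The range of $\mathcal P_X(\lambda)$ projects onto $\mathbb C^p$ with kernel $(A-\lambda I)\ker C+\operatorname{im}X$. Thus, whenever $A-\lambda I$ is injective on $\ker C$,

$$\operatorname{rank}\mathcal P_X(\lambda)=n+\dim[\operatorname{im}X]_\lambda. \tag{6}$$

Outside $\operatorname{eig}(A)$, this rank also equals $n+\operatorname{rank}C(\lambda I-A)^{-1}X$. For $v\in\mathcal W_d$ we have

$$[A^jv]_\lambda=\lambda^j[v]_\lambda\quad(0\le j\le d), \tag{7}$$

$$C(sI-A)^{-1}v=s^{-d-1}\big(CA^dv+O(1/s)\big). \tag{8}$$

Equation (8) gives $\rho_d(\infty)\le\bar\rho_d$. The subspace $(A-\lambda I)\mathcal W_{d+1}$ of $\mathcal W_d$ has zero class, so (6) at a generic $\lambda$ gives $\bar\rho_d\le g_d$. Hence

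$$\mu_d\le\rho_d(\infty)\le\bar\rho_d\le g_d. \tag{9}$$

Since $\mathcal W_d$ contains both $\mathcal W_{d+1}$ and $A\mathcal W_{d+1}$, the sequences $\mu_d$ and $\bar\rho_d$ are nonincreasing.

At power $d$, the row selection of Section II keeps $g_d$ rows, of which $\rho_d(\infty)$ come from $C$. Therefore

$$g_d-\rho_d(\infty)=\#\{j:\eta_j>d\}. \tag{10}$$

Summing over $d$ and using $\sum_dg_d=n-p-r$ yields

$$q_\Omega=q_0+\sum_{d\ge1}\big(\rho_d(\infty)-\mu_d\big)\ \ge\ q_0. \tag{11}$$

### B. Chain description of admissible subspaces

**Definition 2 (Free family).** A *chain* of length $d\ge1$ is a pair $(v,d)$ with $v\in\mathcal W_d$ real. Its vectors are $v,Av,\dots,A^{d-1}v$. Its *value* is $[v]_\lambda$ at $\lambda\in\mathbb C$ and $CA^dv$ at infinity. A family of chains is *free* if its values are linearly independent at every point of $\Gamma$.

**Lemma 3 (Chain basis).** Let $\mathcal U\subseteq\mathcal W_1$ be a real subspace, and put $\mathcal U_d=\{x:x,Ax,\dots,A^{d-1}x\in\mathcal U\}$. There are chains $(v_i,d_i)$ such that, for each $d\ge1$, the vectors $A^jv_i$ with $0\le j\le d_i-d$ form a basis of $\mathcal U_d$.

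*Proof.* We have $\mathcal U_n=0$, and $A$ induces injections $\mathcal U_{d+1}/\mathcal U_{d+2}\to\mathcal U_d/\mathcal U_{d+1}$. Descending in $d$, carry the basis of the previous quotient forward and complete it with new vectors $v_i\in\mathcal U_d$, assigning them $d_i=d$. Then the vectors $A^{d_i-d}v_i$ with $d_i\ge d$ form a basis of $\mathcal U_d/\mathcal U_{d+1}$. Combining these bases proves the claim. ∎

In particular, a chain basis of $\mathcal W_1$ has $g_d$ chains of length at least $d$, so $g_d$ is nonincreasing.

**Lemma 4 (Admissibility and freeness).** A subspace is admissible if and only if it is spanned by the vectors of a free family $(v_i,d_i)$. Its dimension is then $\sum_id_i$.

*Proof.* *Step 1: A free family spans an admissible subspace.* Every element of the span $\mathcal V$ has the form $x=\sum_i\pi_i(A)v_i$ with $\deg\pi_i<d_i$. If some $\pi_i\ne0$, let $t=\min_i(d_i-\deg\pi_i)\ge1$. Then $CA^tx$ is a nontrivial combination of the values at infinity, so $CA^tx\ne0$. This proves the dimension formula. It also shows that $CAx=0$ forces $\deg\pi_i\le d_i-2$ for all $i$, which gives (A).

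Now suppose $Cx=0$ and $(A-\lambda I)x=\sum_i\pi_i(A)v_i$, with $\lambda\notin\Omega$ and $\deg\pi_i<d_i$. By (7), $\sum_i\pi_i(\lambda)[v_i]_\lambda=0$, so $\pi_i=(s-\lambda)\tilde\pi_i$ for each $i$. By (4), $x=\sum_i\tilde\pi_i(A)v_i\in\mathcal V$. This gives (S).

*Step 2: A chain basis of an admissible subspace $\mathcal V$ is free.* Suppose $\sum_ic_iCA^{d_i}v_i=0$. By (A), $\sum_ic_iA^{d_i-1}v_i\in\mathcal V_2$, so all $c_i=0$.

Next suppose $\sum_ic_iv_i=(A-\lambda I)x$, with $Cx=0$ and $\lambda\notin\Omega$. By (S), $x\in\mathcal V$, and then $Ax\in\mathcal V$. Hence $x=\sum_i\pi_i(A)v_i$ with $\deg\pi_i\le d_i-2$. Comparing coordinates gives $c_i=(s-\lambda)\pi_i(s)$, so all $c_i=0$. ∎

### C. The lower bound

**Theorem 1 (Spectral lower bound).** Under (4), $\nu_\Omega\ge q_\Omega$.

*Proof.* In a free family, let $m_d$ be the number of chains of length at least $d$. Their values lie in $[\mathcal W_d]_\lambda$ at finite points and in $CA^d\mathcal W_d$ at infinity. Independence on $\Gamma$ and (6) give

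$$m_d\le\mu_d. \tag{12}$$

Thus $\sum_id_i=\sum_dm_d\le\sum_d\mu_d$. Apply Lemmas 1 and 4. ∎

## IV. Construction of an Admissible Subspace

### A. Adding one chain

A new chain must avoid a linear dependence at every point of $\Gamma$, which is usually an infinite set. One spare unit of generic rank makes this possible.

**Lemma 5 (Extension).** Consider a free family of $m$ chains, all of length at least $d$. Suppose $m<\mu_d$ and $m\le\bar\rho_d-2$. Put $b(t)=W_d(1,t,t^2,\dots)^{\mathsf T}$. There are integers $0\le t,t',\tau\le(n+1)^2$ such that the family remains free when $(b(t')+\tau b(t),d)$ is added.

*Proof.* For $x\in\mathcal W_d$, let $\psi_\lambda x$ be the value of $(x,d)$ at $\lambda$, taken modulo the values of the given chains. On $\Gamma$, the linear map $\psi_\lambda$ has rank $\rho_d(\lambda)-m\ge1$.

Let $V=(v_1\ \cdots\ v_m)$. By (8) and independence at infinity, $\mathcal P_V$ has full column rank at generic points. Choose such a point $\lambda_*\notin\operatorname{eig}(A)$ with $\rho_d(\lambda_*)=\bar\rho_d$. Then $\operatorname{rank}\psi_{\lambda_*}\ge2$.

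We use two facts. First, by the Vandermonde determinant, a proper subspace of $\mathcal W_d$ contains $b(t)$ for fewer than $n$ values of $t$. Second, the minors of $\mathcal P_X$ have degree at most $n$. Full column rank at $\lambda_*$ therefore implies full column rank at all but at most $n$ finite points.

Choose $t\le n$ with $\psi_{\lambda_*}b(t)\ne0$. By the second fact and (6), the set

$$\Gamma_0=\{\lambda\in\Gamma:\psi_\lambda b(t)=0\}$$

has at most $n+1$ points. Choose $t'$ so that $\psi_\lambda b(t')\ne0$ on $\Gamma_0$ and $\psi_{\lambda_*}b(t')$ is independent of $\psi_{\lambda_*}b(t)$. This requires avoiding at most $n+2$ proper subspaces, so some $t'\le(n+1)^2$ works.

The vectors $\psi_\lambda b(t)$ and $\psi_\lambda b(t')$ are now independent at all but at most $n+1$ points of $\Gamma$. At each exceptional point they are not both zero, so at most one $\tau$ gives $\psi_\lambda(b(t')+\tau b(t))=0$. Some $\tau\in\{0,\dots,n+1\}$ avoids all these values. ∎

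### B. Descending construction

Let $d_*$ be the least $d\ge1$ with $\mu_d=g_d$. It exists because $\mu_n=g_n=0$. Define

$$\delta_\Omega=\#\{d:\ 1\le d<d_*,\ \ g_{d_*}<\mu_d=\bar\rho_d\}. \tag{13}$$

Begin with the $g_{d_*}$ chains of length at least $d_*$ in a chain basis of $\mathcal W_1$. By Lemma 3 and (7), their values span $[\mathcal W_{d_*}]_\lambda$ at finite points and $CA^{d_*}\mathcal W_{d_*}$ at infinity. On $\Gamma$, these spaces have dimension at least $\mu_{d_*}=g_{d_*}$. The initial family is therefore free.

For $d=d_*-1,\dots,1$, add chains of length $d$ for as long as Lemma 5 applies. By (9) and the monotonicity of $\mu_d$ and $\bar\rho_d$, the final family has

$$m_d=\max\big\{g_{\max(d,d_*)},\ \min(\mu_d,\bar\rho_d-1)\big\} \tag{14}$$

chains of length at least $d$.

For $d\ge d_*$, (9) and (12) give $m_d=g_d=\mu_d$. For $d<d_*$, we have $g_{d_*}\le\mu_d\le\bar\rho_d$. So $m_d=\mu_d-1$ at the levels counted in (13), and $m_d=\mu_d$ at all others. By Lemma 4, the family spans an admissible $\mathcal V$ with

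$$n-p-\dim\mathcal V=q_\Omega+\delta_\Omega. \tag{15}$$

## V. Observers of Near-Minimum Order

### A. Order guarantee and computation

**Theorem 2 (Order guarantee).** Let $\Omega$ be a pole region for which an $\Omega$-observer exists. Define $q_\Omega$ and $\delta_\Omega$ by (5) and (13), after the reduction of Lemma 2. Then an $\Omega$-observer of order $q_\Omega+\delta_\Omega$ exists, $\delta_\Omega\le\eta_{\max}-1$, and

$$q_0\le q_\Omega\le\nu_\Omega\le q_\Omega+\delta_\Omega\le\nu_\Omega+\eta_{\max}-1\le2\nu_\Omega-r .$$

*Proof.* Existence follows from (15) and Lemma 1. The lower bounds are (11) and Theorem 1.

If $d$ is counted in (13), then $\rho_d(\infty)=\mu_d$ by (9), and $\mu_d<g_d$ because $d<d_*$. By (10), $d<\eta_{\max}$. Hence

$$\delta_\Omega\le\eta_{\max}-1\le\sum_j(\eta_j-1)=q_0-r\le\nu_\Omega-r,$$

which gives the remaining inequalities. ∎

**Theorem 3 (Polynomial-time design).** Let the data be rational and $\Omega=\mathbb C_-$. In deterministic polynomial time in the bit model, one can decide whether a stable observer exists and, if so, compute $q_\Omega$, $\delta_\Omega$ and a rational stable observer of order $q_\Omega+\delta_\Omega$.

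*Proof.* The reduction, the matrices $W_d$ and a chain basis of $\mathcal W_1$ are found by rational linear algebra. The new vectors in Lemma 3 can be chosen among the columns of the $W_d$.

The Smith form of a matrix over $\mathbb Q[s]$ is computable in deterministic polynomial time [14]. The generic rank of a pencil is the number of its nonzero invariant factors. Its least rank on $\operatorname{Re}\lambda\ge0$ is the number of these factors that are Hurwitz, constants included, because each factor divides the next. The Hurwitz determinant test therefore decides (4), gives every $\mu_d$, and decides whether a given family is free.

At most $p$ chains are added. Each is found among the $O(n^6)$ candidates of Lemma 5. These depend only on the fixed matrices $W_d$, so bit lengths do not accumulate.

Finally, Lemma 1 requires solving linear equations and placing the observable modes of one rational pair at $-1$. The Kalman decomposition, Heymann's construction and Ackermann's formula do this in polynomial time. ∎

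### B. Exact cases and recovery of earlier results

**Corollary 1 (Exact minimum).** Under the hypothesis of Theorem 2, $\nu_\Omega=q_\Omega$ whenever $\delta_\Omega=0$. In particular, this holds if $\operatorname{row}(LA)\subseteq\operatorname{row}(L;CA;C)$.

*Proof.* The inclusion is equivalent to $\eta_{\max}=1$. Apply Theorem 2. ∎

Thus, when Darouach's algebraic condition holds and his spectral condition fails, (11) gives the exact number of extra states needed for stability.

The order $\nu_{\min}$ was first determined in [9, Theorem 10]. We express it in the present notation in order to compare the two designs.

**Corollary 2 (Comparison with arbitrary pole assignment).** If $(A,C,L)$ is functionally observable, then, for every pole region $\Omega$,

$$q_\Omega+\delta_\Omega\le q_\varnothing+\delta_\varnothing=\nu_{\min}.$$

*Proof.* Enlarging $\Omega$ cannot decrease $\mu_d$ or increase $d_*$. It therefore cannot decrease (14), which proves the inequality.

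For the equality, take $\Omega=\varnothing$. By (12) and (15), it suffices to show that a free family with $m_d=\bar\rho_d$ must have $d\ge d_*$. Let $V$ collect its vectors $v_i$ with $d_i\ge d$, and let $v\in\mathcal W_d$.

The pencil $\mathcal P_V$ has full column rank on $\mathbb C$, so it has a polynomial left inverse. Its range contains $(v;0)$ at every point, since $\rho_d(\lambda)\le m_d$. Hence there are polynomial vectors $x,c$ with

$$v=(A-sI)x(s)+Vc(s),\qquad Cx(s)=0 .$$

Multiply the first identity by $C(sI-A)^{-1}$. Then (8) and independence at infinity give $\deg c_i\le d_i-d$. Applying the map $\sum_js^jx_j\mapsto\sum_jA^jx_j$ to the same identity gives $v=\sum_ic_i(A)v_i$.

The $m_d$ vectors $A^{d_i-d}v_i$ therefore span $\mathcal W_d/\mathcal W_{d+1}$. Thus $g_d\le m_d\le\mu_d$, and $d\ge d_*$. ∎

## VI. Optimality of the Additive Guarantee

In this section $\Omega=\mathbb C_-$.

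### A. A family of test systems

Let $f_0$ be a real monic polynomial of degree $D$. Let $f_1,\dots,f_p$ be real polynomials of lower degree, with $f_p=1$. For $2\le\eta\le D$ and $\partial=d/dt$, consider

$$f_0(\partial)\xi=0,\qquad \partial^\eta y_i=f_i(\partial)\xi\quad(1\le i\le p),\qquad z=(\xi;\partial\xi;\dots;\partial^{D-\eta}\xi). \tag{16}$$

The state consists of $\partial^j\xi$ for $j<D$ and $\partial^jy_i$ for $j<\eta$. Thus $n=D+p\eta$ and $r=D-\eta+1$. The pair $(A,C)$ is observable because $f_p=1$.

At power $d$, with $1\le d<\eta$, the rows kept are the coordinates $\partial^dy_i$ and $\partial^{D-\eta+d}\xi$. Hence the indices are $(1,\dots,1,\eta)$ and $q_0=D$.

Let $\beta_0,\dots,\beta_p$ be the unit vectors of the coordinates $\partial^{D-1}\xi,\ \partial^{\eta-1}y_1,\dots,\partial^{\eta-1}y_p$. They span $\mathcal W_{\eta-1}$, while $\mathcal W_\eta=0$ and $g_d=p+1$ for $d<\eta$. So the chains $(\beta_i,\eta-1)$ form a chain basis of $\mathcal W_1$. Their values at infinity are $0,e_1,\dots,e_p$.

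If $Cx=0$ and $(A-\lambda I)x\in\operatorname{span}\{\beta_i\}$, then $x$ is a multiple of the vector with $\partial^j\xi=\lambda^j$ and all $y$-coordinates zero. Applying $A-\lambda I$ to that vector shows that the linear relations among the $[\beta_i]_\lambda$ are exactly the multiples of

$$\phi(\lambda)=(-f_0(\lambda);f_1(\lambda);\dots;f_p(\lambda))\ne0 .$$

Thus $\rho_d\equiv p$ for $d<\eta$. For every choice of the $f_i$, it follows that $q_\Omega=D$ and $\delta_\Omega=\eta-1$.

**Lemma 6 (Polynomial criteria).** For system (16):

(i) If $f_0+\sum_{i\ge1}\theta_if_i$ is Hurwitz for some real constants $\theta_i$, then $\nu=D$.

(ii) If $\nu\le D+k$ with $0\le k\le\eta-2$, then there are real polynomials $a_i$ of degree at most $k$ such that $\sum_{i\ge0}a_if_i$ is Hurwitz of degree at least $D$.

*Proof.* Consider $p$ chains $(v_l,d_l)$ with $d_l<\eta$. Write

$$v_l=\sum_i\pi_{il}(A)\beta_i,\qquad \deg\pi_{il}\le k_l:=\eta-1-d_l .$$

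Put $\Pi=(\pi_{il})$ and $\chi=\det(\phi\ \ \Pi)$. By (7), the values at $\lambda\in\mathbb C$ are independent exactly when $\chi(\lambda)\ne0$. The coefficient of $s^{D+\sum k_l}$ in $\chi$ is, up to sign, the determinant of the values at infinity.

For (i), take the chains $(\beta_l+\theta_l\beta_0,\eta-1)$, $1\le l\le p$. Then $\chi=-(f_0+\sum_l\theta_lf_l)$, so the family is free. It gives order $n-p-p(\eta-1)=D=q_0$.

For (ii), there is a free family of total length at least $p(\eta-1)-k>(p-1)(\eta-1)$. It has at most $p$ chains, each shorter than $\eta$. Hence it has exactly $p$ chains, and $\sum_lk_l\le k$. Its determinant $\chi$ is Hurwitz of degree at least $D$. Expanding along the first column gives the $a_i$. ∎

**Theorem 4 (Both bounds are attained).** For all $2\le\eta\le D$, there are two triples with $(A,C)$ observable, $q_0=D$, $\eta_{\max}=\eta$, and identical $g_d$ and $\rho_d(\cdot)$, such that one has $\nu=q_0$ and the other has $\nu=q_0+\eta-1=2q_0-r$.

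*Proof.* Take $p=1$ in (16). For $f_0=(s+1)^D$, Lemma 6(i) gives $\nu=D$.

For $f_0=s^D$, a polynomial $a_0s^D+a_1$ with $\deg a_1\le\eta-2$ has no term in $s^{D-1}$. It cannot be Hurwitz of degree at least $D$. Lemma 6(ii) and Theorem 2 give $\nu=D+\eta-1$. ∎

### B. Encoding satisfiability

The Hurwitz matrix of a Hurwitz polynomial $\sum_tc_ts^t$ with positive leading coefficient has no negative minor [15]. Its entries and $2\times2$ minors give

$$c_t\ge0,\qquad c_tc_{t+3}\le c_{t+1}c_{t+2}\qquad(t\ge0). \tag{17}$$

**Lemma 7 (Encoding).** Given a 3-CNF formula with $n_v\ge1$ variables and $n_c\ge1$ clauses, and an integer $k\ge0$, one can compute rational polynomials $f_0,\dots,f_p$ of the form required in (16), in time polynomial in $n_v+n_c+k$. They have $p=n_v+1$ and $D=16(k+1)(n_v+n_c)$, and satisfy the following.

(i) If the formula is satisfiable, some $f_0+\sum_{i\ge1}\theta_if_i$ with real constants $\theta_i$ is Hurwitz.

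(ii) If some $\sum_ia_if_i$ with real polynomials $a_i$ of degree at most $k$ is Hurwitz of degree at least $D$, the formula is satisfiable.

*Proof.* *Step 1: Construction.* Let $Y=(h,\theta_1,\dots,\theta_{n_v})$. Represent variable $i$ by the linear form $\theta_i$ and its negation by $10h-\theta_i$. To each variable and each clause assign, respectively, the quadruples

$$(\theta_i,\ h,\ h,\ 10h-\theta_i),\qquad (h,\ \Sigma,\ h,\ h),$$

where $\Sigma$ is the sum of the three literal forms of the clause. Concatenate the quadruples, clauses last, into a list of length $\Lambda=4(n_v+n_c)\ge8$. Repeat this list $4(k+1)$ times to obtain forms $\ell_1,\dots,\ell_D$. Then $\ell_D=h$ and $|\ell_t(Y)|\le33\|Y\|_\infty$.

Define

$$\sigma_{4j-3}=2j-1,\qquad \sigma_{4j-2}=\sigma_{4j-1}=\sigma_{4j}=2j,\qquad \omega(t)=\sigma_1+\dots+\sigma_t .$$

The sequence $\sigma_t$ is nondecreasing, and $\sigma_{t+4}=\sigma_t+2$. Let $\varepsilon=\varepsilon_0/(k+1)$, where $0<\varepsilon_0\le10^{-5}$ is an absolute rational constant fixed in Step 2. Define $f_0,\dots,f_{n_v}$ by

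$$F_Y(s):=\sum_{t=1}^D\varepsilon^{\omega(t)}\ell_t(Y)s^t=\varepsilon^{\omega(D)}\Big(hf_0+\sum_{i=1}^{n_v}\theta_if_i\Big),$$

and put $f_p=1$. The degrees are as required, and the bit lengths are polynomial because $\omega(D)\le D^2$.

*Step 2: Proof of (i).* Set $h=1$, with $\theta_i=9.95$ for true variables and $\theta_i=0.05$ for false ones. Each quadruple $(c_0,c_1,c_2,c_3)$ is then positive with $c_0c_3<c_1c_2$, so it defines a Hurwitz cubic. Put $\ell_0=1$ and $\omega(0)=0$. We show that $1+F_Y$ is Hurwitz.

For each value $\sigma$, let $t_0+1,\dots,t_1$ be the indices with $\sigma_t=\sigma$, and let

$$Q_\sigma(\zeta)=\sum_{t=t_0}^{t_1}\ell_t\zeta^{t-t_0}.$$

For even $\sigma$, this is one of the cubics above. For odd $\sigma$, it is linear with positive coefficients. All $Q_\sigma$ belong to a finite list of Hurwitz polynomials that does not depend on the formula or on $k$. Fix a closed disc $\Delta\subset\mathbb C_-$ with all their roots in its interior.

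The exponent $\omega(t)-\sigma t$ is constant on $[t_0,t_1]$ and grows by at least one per step outside it. Therefore, on $\Delta$,

$$\left|\frac{1+F_Y(\varepsilon^{-\sigma}\zeta)}{\varepsilon^{\omega(t_0)-\sigma t_0}\zeta^{t_0}}-Q_\sigma(\zeta)\right|\le30\sum_{j\ge1}\varepsilon^j\big(|\zeta|^{-j}+|\zeta|^{t_1-t_0+j}\big).$$

Since $t_1-t_0\le3$, the right side tends to zero uniformly as $\varepsilon\to0$. Choose $\varepsilon_0$ so that, for all $\varepsilon\le\varepsilon_0$, Rouché's theorem applies on the boundary of $\Delta$ and the discs $\varepsilon^{-\sigma}\Delta$ are disjoint. Each disc then contains $t_1-t_0$ roots of $1+F_Y$. This accounts for all $D$ roots. Dividing by $\varepsilon^{\omega(D)}$ proves (i).

*Step 3: One multiplier degree dominates over a full period.* Write the polynomial in (ii) as

$$a_p(s)+\sum_{j=0}^ks^jF_{Y_j}(s)=\sum_tc_ts^t .$$

After a change of sign, (17) holds. Some $Y_j$ is nonzero because the degree exceeds $k$. Discard the indices with $Y_j=0$. For $k<t\le D$,

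$$c_t=\sum_j\varepsilon^{\omega(t-j)}\ell_{t-j}(Y_j).$$

Put $M_j(t)=\varepsilon^{\omega(t-j)}\|Y_j\|_\infty$. For $i<j$, the ratio $M_j(t)/M_i(t)$ is a constant times $\varepsilon^{-(\sigma_{t-j+1}+\dots+\sigma_{t-i})}$. It is nondecreasing in $t$, and it grows by a factor of at least $\varepsilon^{-2}$ when $t$ increases by four.

The largest index maximizing $M_j(t)$ is therefore nondecreasing in $t$. Since $(D-k)/(k+1)>4\Lambda-1$, it equals one fixed $j$ on at least $4\Lambda$ consecutive integers. Remove four integers from each end. On the remaining run,

$$M_i(t)\le\varepsilon^2M_j(t)\qquad(i\ne j),$$

by comparison with $t-4$ when $i<j$ and with $t+4$ when $i>j$. This run has length at least $2\Lambda$, so its shift by $-j$ contains a complete copy of the list of quadruples.

*Step 4: Proof of (ii).* Let $Y=Y_j/\|Y_j\|_\infty=(h,\theta)$. For $t$ in that copy,

$$\left|\frac{c_{t+j}}{\varepsilon^{\omega(t)}\|Y_j\|_\infty}-\ell_t(Y)\right|\le33k\varepsilon^2<10^{-8}.$$

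If a quadruple starts at $t$, then $\omega(t)+\omega(t+3)=\omega(t+1)+\omega(t+2)$. The weights thus cancel in (17). Using $|\ell_t(Y)|\le33$, we obtain, for every variable and every clause,

$$h,\ \theta_i,\ 10h-\theta_i\ge-10^{-5},\qquad \theta_i(10h-\theta_i)\le h^2+10^{-5},\qquad h^2\le h\Sigma+10^{-5}.$$

The first inequalities and $\|Y\|_\infty=1$ force $h>0.09$, so $10^{-5}<h^2/100$.

The two literal forms of a variable sum to $10h$. Declare true a literal whose form is at least $5h$. The form of its negation is then at most $1.01h^2/(5h)=0.202h$. A false clause would have $\Sigma\le0.606h$, whereas the last inequality gives $\Sigma\ge0.99h$. Hence every clause is true. ∎

### C. The hardness threshold

**Theorem 5 (Optimal additive guarantee).** Consider rational triples with $(A,C)$ observable.

(a) For each fixed $\eta\ge2$, it is NP-hard to distinguish $\nu=q_0$ from $\nu=q_0+\eta-1$ among triples with indices $(1,\dots,1,\eta)$. Unless P = NP, no polynomial-time algorithm returns a stable observer of order at most $\nu+\eta-2$ for all such triples.

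(b) Deciding whether $\nu=q_0$ is also NP-hard when $r=1$, with $\eta_1$ unrestricted.

(c) For each fixed $\gamma>0$, estimating $\nu$ with additive error at most $n^{1-\gamma}$ is NP-hard.

*Proof.* We reduce from 3-SAT. For (a), apply Lemma 7 with $k=\eta-2$ and form (16). If the formula is satisfiable, Lemma 6(i) gives $\nu=D=q_0$. Otherwise Lemma 6(ii) gives $\nu\ge D+\eta-1$, with equality by Theorem 2. An observer of order at most $\nu+\eta-2$ would distinguish these cases.

For (b), use $k=0$ and $\eta=D$.

For (c), use the construction in (a) with $\eta=(68(n_v+n_c))^{\lceil1/\gamma\rceil}$, which is polynomial in the formula size. Since $\eta\le n\le17(n_v+n_c)\eta$, we have $n^{1-\gamma}\le\eta/4<(\eta-1)/2$. The estimate again distinguishes the two cases. ∎

**Remark 1.** For $\eta=2$, part (a) shows that the stable test in [8, Remark 4] is NP-hard even when only one row is added to $L$.

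**Remark 2.** The optimality proved here concerns worst-case additive error. Theorem 4 shows that the factor two cannot be lowered using the rank data alone. We do not prove that two is the best ratio for all polynomial-time algorithms. On a particular system with $\delta_\Omega>0$, another design may give a smaller order.

## VII. Example

For $\kappa\ge3$, consider the three blocks

$$\dot z_i=\alpha_iz_i+y_i,\qquad \partial^{\kappa_i}y_i=z_i,$$

with $(\alpha_i,\kappa_i)=(1,2),\ (2,2),\ (-1,\kappa)$. The system is observable, with $n=\kappa+7$ and $p=r=3$. All indices equal one, so $q_0=3$ and $\delta_\Omega=0$.

Block $i$ contributes one chain of length $\kappa_i-1$ to $\mathcal W_1$, and its value vanishes only at $\lambda=\alpha_i$. Hence

$$\rho_d(\lambda)=\#\{i:\kappa_i>d,\ \alpha_i\ne\lambda\}.$$

For $\Omega=\mathbb C_-$, we get $\mu_1=2$ and $\mu_d=1$ for $2\le d<\kappa$. For $\Omega=\varnothing$, we get $\mu_1=2$ and $\mu_d=0$ for $d\ge2$. Corollaries 1 and 2 give

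$$q_0=3<\nu=4<\nu_{\min}=\kappa+2<n-p=\kappa+4 .$$

Augmenting $z$ by $\dot y_1+\dot y_2$ yields the minimum-order observer

$$\dot w=\begin{pmatrix}1&0&8&0\\0&2&-27&0\\1&1&-6&0\\0&0&0&-1\end{pmatrix}w+\begin{pmatrix}41&40&0\\-108&-107&0\\-17&-17&0\\0&0&1\end{pmatrix}y,$$

$$\hat z_1=w_1-8(y_1+y_2),\qquad \hat z_2=w_2+27(y_1+y_2),\qquad \hat z_3=w_4 .$$

Its characteristic polynomial is $(s+1)^4$. The test in [8] finds no stable observer at order $q_0$, and the minimum-order design in [9] uses $\kappa+2$ states.

If $\alpha_3$ is changed to $3$, the same computation gives $\nu=\kappa+2$ while $q_0$ remains $3$. Thus both $\nu_{\min}/\nu$ and $\nu/q_0$ are unbounded.

## VIII. Conclusion

Whenever a functional observer of the form (2)–(3) exists for a pole region, pencil ranks locate its minimum order to within $\eta_{\max}-1$. They also yield an observer of less than twice that order. For stable observers and rational data, the design takes polynomial time, and its additive guarantee is optimal for every fixed $\eta_{\max}$ unless P = NP. The best multiplicative guarantee achievable in polynomial time is left open.
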